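\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{pf}[1][Proof]{\smallskip\par\noindent\textbf{#1: }}%
  {\hspace*{\fill}\rule{6pt}{6pt}\par\smallskip}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\rms}[1]{|\!|\!|#1|\!|\!|}
\def\bx{{\bm x}}\def\by{{\bm y}}\def\bz{{\bm z}}\def\bu{{\bm u}}
\def\bv{{\bm v}}\def\bw{{\bm w}}\def\bg{{\bm g}}\def\be{{\bm e}}
\def\bH{{\bm H}}\def\bI{{\bm I}}\def\bK{{\bm K}}\def\bL{{\bm L}}
\def\bP{{\bm P}}\def\bQ{{\bm Q}}
\allowdisplaybreaks

\begin{document}

\title{Primal-Dual SGD for Distributed Nonconvex Optimization:
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
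\maketitle

\begin{abstract}
This paper revisits a theorem of Zhang and Bailey, which asserts the rate
$\cO(1/\sqrt{nT})$ for distributed primal-dual stochastic gradient
descent~(SGD) with a ``powerball'' exponent $\gamma\in[\frac12,1]$.
The theorem cannot be proved as stated: we show that it is false for every
$\gamma<1$, even with convex costs and exact gradients.
For $\gamma=1$ we give a short, self-contained proof of all three of its
conclusions, on the whole parameter range and for every $T>n^3$.
The proof factors the consensus dynamics into two contractions and needs no
Lyapunov function. It also yields a corrected theorem for all $\gamma$,
with a bias term whose order is sharp for bounded gradients.
\end{abstract}

\section{Introduction}\label{sec:intro}

Distributed SGD lets $n$ agents, which communicate along the edges of an
undirected graph $\mathcal G$, work together on the problem
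\begin{equation}\label{eq:problem}
\min_{x\in\R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
Agent $i$ sees only noisy gradients of its own cost $f_i$, which is smooth
and may be non-convex.

Zhang and Bailey~\cite{ZB} modify the primal-dual method of Yi
et~al.~\cite{Yi} by applying $t\mapsto\sgn(t)|t|^\gamma$ to each
coordinate of the stochastic gradients. Their main result
\cite[Theorem~1]{ZB} bounds the consensus error, the gradient norm and the
final cost for all $\gamma\in[\frac12,1]$. Our aim is a simpler proof.
We achieve this only for $\gamma=1$, because that is the only exponent for
which the statement is true. For the other exponents we prove a corrected
statement.

\subsection{Literature Review}

For $\gamma=1$ the three bounds are due to Yi et~al.\
\cite[Corollary~1]{Yi}, under a further lower bound on $T$.
The argument of \cite{ZB}, which builds on that work, estimates the
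increments of a four-term Lyapunov function with a primal-dual cross term.
Related methods have been analyzed in other ways.
Tang et~al.~\cite{D2} treat the second-order recursion of $\mathrm D^2$
one eigenvalue at a time. Xin et~al.~\cite{XKK} derive a linear system of
inequalities for gradient tracking. Alghunaim and Yuan~\cite{AY} cover a
general primal-dual family through changes of variables and a similarity
transformation of a block matrix. Recent work on time-varying networks
again uses Lyapunov functions \cite{Alg,SHP}. These analyses track the
dependence on the spectral gap. The theorem of \cite{ZB} makes no claim
about it, and we do not optimize it.

Several of our ingredients are known. The descent step is standard
\cite{GL,Lian}. Nedi\'c et~al.~\cite{NOS} analyzed gradient tracking by
bounding norms of whole sequences and closing a small-gain loop, for
deterministic strongly convex problems. Links between primal-dual methods
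and tracking appear in \cite{NOS,LS}. Van Scoy and Lessard~\cite{VL} study
when a second-order consensus estimator factors into first-order ones.
What we add is that the parameter conditions of \cite{ZB} force a
factorization into two \emph{symmetric contractions}. The triangle
inequality in one mean-square norm then gives the whole consensus estimate.

The powerball map comes from \cite{PB,pbSGD}. Its limit $\gamma=0$, the
sign map, is known to fail under skewed noise \cite{EF} and heterogeneous
costs \cite{Chen}. Our first counterexample adapts this mechanism, and
its $(2,-1,-1)$ pattern also occurs, up to scaling, in an example for
majority voting \cite{JLZ}. Error floors caused by bias are familiar from
centralized SGD \cite{AS}.

\subsection{Contributions}
\subsubsection{}
We prove \cite[Theorem~1]{ZB} for $\gamma=1$ with no added assumption
(Theorem~\ref{thm:main}). The proof uses one quadratic equation, the
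triangle inequality and the descent inequality. It needs no cross terms,
weighted norms or similarity transformations, and it invokes no lemma from
the works above.
\subsubsection{}
We show that each of the three conclusions fails for each
$\gamma\in[\frac12,1)$ (Theorem~\ref{thm:false}).
\subsubsection{}
We give bounds valid for all $\gamma\in[\frac12,1]$
(Theorem~\ref{thm:all}). With bounded gradients the rate is
$\cO(1/\sqrt{nT}+(1-\gamma)^2)$, and the second term is necessary.

\subsection{Outline}
Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:alg} recalls the
algorithm and contains the entire short proof. Section~\ref{sec:gamma}
treats $\gamma<1$, and Section~\ref{sec:con} concludes.

\noindent{\bf Notations}: $\|\cdot\|$ is the Euclidean or spectral norm,
and $\|\cdot\|_q$ is the $q$-norm. Given $w_1,\dots,w_n\in\R^p$, we write
$\bw\in\R^{np}$ for their stack and $\bar w$ for their average.
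The matrices $\bH=\frac1n\bm 1_n\bm 1_n^\top\otimes\bI_p$ and
$\bK=\bI-\bH$ are complementary orthogonal projections.
The symbol $\preceq$ denotes the positive semidefinite order.

\section{Preliminaries}\label{sec:pre}

\subsection{Graph Theory}
Let $n\ge2$, let $L$ be the weighted Laplacian of $\mathcal G$, and put
$\bL=L\otimes\bI_p$. We write $\rho(L)$ for the largest eigenvalue of $L$
and $\rho_2(L)$ for the smallest positive one. The matrix $\bL$ is
positive semidefinite. If $\mathcal G$ is connected, it has the same
kernel and range as $\bK$.

\subsection{Smooth Function}
A function $f$ is $L_f$-smooth if $\nabla f$ is $L_f$-Lipschitz. In that
case
\begin{equation}\label{eq:smooth}
f(y)\le f(x)+\nabla f(x)^\top(y-x)+\tfrac{L_f}{2}\|y-x\|^2.
\end{equation}
If also $f\ge f^*$, the choice $y=x-\nabla f(x)/L_f$ gives
\begin{equation}\label{eq:gradgap}
\|\nabla f(x)\|^2\le 2L_f(f(x)-f^*).
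\end{equation}

\subsection{Powerball Term}
For $\gamma\in[\frac12,1]$ let $\sigma_\gamma(t)=\sgn(t)|t|^\gamma$, acting
on vectors coordinatewise. This map is odd and increasing, it satisfies
$|\sigma_\gamma(t)|\le1+|t|$, and $\sigma_1$ is the identity.

\subsection{Assumptions}
The hypotheses are those of \cite{ZB}. Here $\nabla_i(x,\xi_{i,k})$ is the
gradient estimate of agent $i$ at step $k$, after any mini-batch averaging.

\begin{assumption}\label{as:first}
$\mathcal G$ is connected.
\end{assumption}
\begin{assumption}
$f$ attains a finite minimum $f^*$.
\end{assumption}
\begin{assumption}
Every $f_i$ is $L_f$-smooth, where $L_f>0$.
\end{assumption}
\begin{assumption}
The samples $\xi_{i,k}$ are mutually independent.
\end{assumption}
\begin{assumption}
$\E\nabla_i(x,\xi_{i,k})=\nabla f_i(x)$ for all $i,k,x$.
\end{assumption}
\begin{assumption}\label{as:last}
$\E\|\nabla_i(x,\xi_{i,k})-\nabla f_i(x)\|^2\le\sigma^2$ for all $i,k,x$.
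\end{assumption}

\section{The Algorithm}\label{sec:alg}

\subsection{Algorithm Description}
Put $u_{i,k}=\sigma_\gamma(\nabla_i(x_{i,k},\xi_{i,k}))$. From a given
$\bx_0$ and $\bv_0=\bm0$, the algorithm of \cite{ZB} iterates
\begin{subequations}\label{eq:alg}
\begin{align}
\bx_{k+1}&=\bx_k-\eta(\alpha\bL\bx_k+\beta\bv_k+\bu_k),\label{eq:algx}\\
\bv_{k+1}&=\bv_k+\eta\beta\bL\bx_k.\label{eq:algv}
\end{align}
\end{subequations}
For a horizon $T$, its parameters are
\begin{subequations}\label{eq:par}
\begin{gather}
\alpha=\kappa_1\beta,\quad \beta=\kappa_2\sqrt{T/n},\quad
\eta=\kappa_2/\beta=\sqrt{n/T},\\
\kappa_1>1+1/\rho_2(L),\label{eq:k1}\\
0<\kappa_2<\min\Big\{
\frac{(\kappa_1-1)\rho_2(L)-1}{\rho(L)+(2\kappa_1^2+1)\rho(L^2)+1},
\frac15\Big\}.\label{eq:k2}
\end{gather}
\end{subequations}
Thus $\eta\alpha=\kappa_1\kappa_2$ and $\eta\beta=\kappa_2$.
By \eqref{eq:algv}, $\bv_k$ stays in the range of $\bK$, so
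\begin{equation}\label{eq:mean}
\bar x_{k+1}=\bar x_k-\eta\bar u_k.
\end{equation}

\subsection{Convergence Analysis}
Write $\by_k=\bK\bx_k$ and $g_{i,k}=\nabla f_i(x_{i,k})$, and set
\[
F_k=\E f(\bar x_k)-f^*,\qquad R=(\|\by_0\|+\eta\|\bg_0\|)/\sqrt n .
\]
Constants in $\cO(\cdot)$ depend only on $\kappa_1,\kappa_2,L_f,\sigma$ and
on upper bounds for $F_0$ and $R$. This corresponds to the normalization
$W_0=\cO(n)$ of the initial Lyapunov value in \cite{ZB}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:first}--\ref{as:last} hold and let $\gamma=1$.
For every $T>n^3$, the iterates \eqref{eq:alg} with parameters
\eqref{eq:par} satisfy
\begin{subequations}\label{eq:claim}
\begin{align}
&\frac1T\sum_{k=0}^{T-1}\E\Big[\frac1n\sum_{i=1}^n
\|x_{i,k}-\bar x_k\|^2\Big]=\cO\Big(\frac nT\Big),\label{eq:ca}\\
&\frac1T\sum_{k=0}^{T-1}\E\|\nabla f(\bar x_k)\|_{1+\gamma}^2
=\cO\Big(\frac1{\sqrt{nT}}\Big)+\cO\Big(\frac nT\Big),\label{eq:cb}\\
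&\E f(\bar x_T)-f^*=\cO(1).\label{eq:cc}
\end{align}
\end{subequations}
\end{theorem}

The statement in \cite{ZB} is the same with $\gamma\in[\frac12,1]$.
We prepare the proof with three lemmas, which hold for all these exponents.

For a random sequence $\bw=(\bw_k)$ in $\R^{np}$, define the norm
\[
\rms{\bw}=\Big(\frac1{nT}\sum_{k=0}^{T-1}\E\|\bw_k\|^2\Big)^{1/2}.
\]
Delaying a sequence by one step, with a zero in front, does not increase
this norm. Let $\E_k$ be the expectation given the samples before step
$k$, and let $\be_k=\bu_k-\bg_k$. With sums over $0\le k<T$, put
\begin{align*}
X&=\rms{\by}, & G^2&=\tfrac1T\textstyle\sum\E\|\nabla f(\bar x_k)\|^2,\\
U&=\rms{\bH\bu}, & M^2&=\tfrac1T\textstyle\sum\E\|\E_k\bar u_k\|^2,\\
s&=\rms{\be}, & \delta^2&=\tfrac1T\textstyle\sum\E\|\E_k\bar e_k\|^2.
\end{align*}
All of these are finite, by induction on $k$, since $\nabla f_i$ and
$\sigma_\gamma$ grow at most linearly. The left side of \eqref{eq:ca} is
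$X^2$. The numbers $s$ and $\delta$ measure the error and the bias of the
search directions. Jensen's inequality gives $\delta\le s$, and the
assumptions give
\begin{equation}\label{eq:one}
s\le\sigma\quad\text{and}\quad\delta=0\qquad\text{if }\gamma=1.
\end{equation}
Finally, let $\kappa=\kappa_1/\kappa_2>5$.

\begin{lemma}\label{lem:factor}
There are symmetric matrices $\bP,\bQ$ with
\[
\bP+\bQ=\kappa_1\kappa_2\bL,\quad \bQ\bP=\kappa_2^2\bL,\quad
\tfrac1\kappa\bK\preceq\bP,\bQ\preceq\tfrac12\bK .
\]
\end{lemma}
\begin{pf}
Let $\lambda>0$ be an eigenvalue of $\bL$. By \eqref{eq:k1},
$\kappa_1>1+1/\lambda\ge2/\sqrt\lambda$, so
$t^2-\kappa_1\kappa_2\lambda t+\kappa_2^2\lambda$ has two positive roots.
Each root is at least their product divided by their sum, which is
$1/\kappa$. Each is at most their sum, which is below $\frac12$ because
\eqref{eq:k2} implies $\kappa_2<1/(2\kappa_1\rho(L))$.
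Let $\bP$ and $\bQ$ act on the $\lambda$-eigenspace as these two roots,
and as zero on $\ker\bL$.
\end{pf}

\begin{lemma}\label{lem:cons}
If $4\kappa^2L_f\eta\le1$, then
\[
X\le\eta(A+U),\qquad\text{where } A=2\kappa^2(R+2s).
\]
\end{lemma}
\begin{pf}
Put $\bz_k=\bQ\by_k+\kappa_2\bv_k+\eta\bK\bu_k$ and
$\Delta\bu_k=\bu_k-\bu_{k-1}$, with $\bu_{-1}=\bm0$. Then
\begin{subequations}\label{eq:cascade}
\begin{align}
\by_{k+1}&=(\bI-\bP)\by_k-\bz_k,\\
\bz_{k+1}&=(\bI-\bQ)\bz_k+\eta\bK\Delta\bu_{k+1}.
\end{align}
\end{subequations}
The first line is \eqref{eq:algx} multiplied by $\bK$. The second follows
from $\bQ(\by_{k+1}-\by_k)=-\bQ\bP\by_k-\bQ\bz_k$ and
$\kappa_2(\bv_{k+1}-\bv_k)=\bQ\bP\by_k$.

Both sequences lie in the range of $\bK$, where $\bI-\bP$ and $\bI-\bQ$
have norm at most $1-1/\kappa$. Also
$\bz_0=\bQ\by_0+\eta\bK\Delta\bu_0$. With $r=\|\by_0\|/\sqrt{nT}$, the
triangle inequality gives
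\begin{align*}
X&\le r+(1-\tfrac1\kappa)X+\rms{\bz},\\
\rms{\bz}&\le\tfrac r2+(1-\tfrac1\kappa)\rms{\bz}+\eta\rms{\Delta\bu}.
\end{align*}
As $\kappa\ge2$, it follows that $X\le\kappa^2(r+\eta\rms{\Delta\bu})$.

Next, $\bu=\bg+\be$, and
$\bx_k-\bx_{k-1}=\by_k-\by_{k-1}-\eta\bH\bu_{k-1}$ for $k\ge1$ by
\eqref{eq:mean}. Smoothness therefore gives
\[
\rms{\Delta\bu}\le2s+\|\bg_0\|/\sqrt{nT}+L_f(2X+\eta U).
\]
Hence $X\le\kappa^2(R/\sqrt T+2\eta s)+\frac14(2X+\eta U)$.
Move $X/2$ to the left and use $1/\sqrt T\le\eta$.
\end{pf}

\begin{lemma}\label{lem:desc}
We have $U^2\le M^2+s^2/n$ and
\begin{equation}\label{eq:desc}
\frac{2(F_T-F_0)}{\eta T}+G^2+M^2\le(L_fX+\delta)^2+\eta L_fU^2.
\end{equation}
\end{lemma}
\begin{pf}
Let $m_k=\E_k\bar u_k$. Given the past, $\bar u_k-m_k$ is the average of
the independent centered vectors $e_{i,k}-\E_ke_{i,k}$. So
$\E\|\bar u_k\|^2\le\E\|m_k\|^2+\E\|\be_k\|^2/n^2$, and averaging over $k$
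gives the first claim.

By \eqref{eq:smooth}, \eqref{eq:mean} and
$2a^\top b=\|a\|^2+\|b\|^2-\|a-b\|^2$,
\begin{multline*}
\tfrac2\eta(F_{k+1}-F_k)+\E\|\nabla f(\bar x_k)\|^2+\E\|m_k\|^2\\
\le\E\|m_k-\nabla f(\bar x_k)\|^2+\eta L_f\E\|\bar u_k\|^2.
\end{multline*}
Since $m_k=\bar g_k+\E_k\bar e_k$, smoothness gives
\[
\|m_k-\nabla f(\bar x_k)\|\le L_f\|\by_k\|/\sqrt n+\|\E_k\bar e_k\|.
\]
Average over $k$ and apply Minkowski's inequality.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:one} it suffices to prove the following bounds, which we do
for every $\gamma\in[\frac12,1]$:
\begin{equation}\label{eq:general}
\begin{gathered}
X^2=\cO(1+s^2)\,\frac nT,\\
\frac{2F_T}{\sqrt{nT}}+G^2\le\frac{\cO(1+s^2)}{\sqrt{nT}}+3\delta^2 .
\end{gathered}
\end{equation}

Suppose first that $4\kappa^2L_f\eta\le1$, so that $\eta L_f\le\frac14$.
By Lemma~\ref{lem:cons}, the right side of \eqref{eq:desc} is at most
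$3\eta^2L_f^2A^2+3\delta^2+2\eta L_fU^2$. Insert $U^2\le M^2+s^2/n$ and
$\eta=\sqrt{n/T}$ to get
\begin{multline}\label{eq:key}
\frac{2F_T}{\sqrt{nT}}+G^2+\frac{M^2}2\\
\le\frac{2F_0+2L_fs^2}{\sqrt{nT}}+3L_f^2A^2\frac nT+3\delta^2.
\end{multline}
As $T>n^3$ means $n/T<1/\sqrt{nT}$, this gives the second bound in
\eqref{eq:general}. It also shows that $M$, and hence $U$, is $\cO(1+s)$.
Lemma~\ref{lem:cons} now gives the first bound.

In the remaining case, $T>n^3$ gives
$T<\eta^{-3}<(4\kappa^2L_f)^3$, so $T=\cO(1)$. It is then enough that
$X^2$, $G^2$ and $F_T$ be $\cO(1+s^2)$. Let
\[
D_k=\big[(\E\|\bx_k-\bx_0\|^2)^{1/2}+(\E\|\bv_k\|^2)^{1/2}\big]/\sqrt n .
\]
We have $\|\kappa_2\bL\|\le\|\kappa_1\kappa_2\bL\|\le\frac12$ and
$\eta\|\bu_k\|\le\eta\|\bg_0\|+L_f\|\bx_k-\bx_0\|+\|\be_k\|$.
So \eqref{eq:alg} gives $D_{k+1}\le(2+L_f)D_k+R+s\sqrt T$ for $k<T$.
Since $D_0=0$, we get $D_k=\cO(1+s)$ for $k\le T$.
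Finally $X\le R+\max_kD_k$, while
\eqref{eq:smooth}--\eqref{eq:gradgap} give $F_k\le2F_0+L_fD_k^2$ and
$G^2\le2L_f\max_kF_k$.
\end{pf}

\begin{remark}
For $\gamma=1$ the leading coefficient in \eqref{eq:key} is at most
$2F_0+2L_f\sigma^2$. As in \cite{Yi}, it does not depend on the network.
The matrices $\bP,\bQ$ appear only in the analysis, so they need not
respect the edges of $\mathcal G$.
\end{remark}

\section{Dependence on $\gamma$}\label{sec:gamma}

\subsection{Counterexamples}
The numbers $2,-1,-1$ sum to zero, but their images under $\sigma_\gamma$
sum to $2^\gamma-2$, which is negative for $\gamma<1$.
By \eqref{eq:mean}, the dual variable cannot correct this bias.

\begin{theorem}\label{thm:false}
Let $\gamma\in[\frac12,1)$ and $\epsilon=(1-\gamma)/6$. There are problems
satisfying Assumptions~\ref{as:first}--\ref{as:last}, with $p=1$,
$\sigma=0$, $L_f=2$, $\bx_0=\bm0$, $F_0=0$ and $R\le2$, that have the
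following properties.

(i) For $n$ divisible by $3$, there are convex costs with $|f_i'|\le3$,
independent of $T$, such that on every connected graph and for all
parameters \eqref{eq:par},
\[
G^2\ge\epsilon^2/4\quad\text{and}\quad
F_T\ge\epsilon^2\sqrt{nT}-\epsilon
\]
whenever $T>n^3$ and $\epsilon\sqrt{nT}\ge3$.
Thus \eqref{eq:cb} and \eqref{eq:cc} fail on a single fixed problem.

(ii) There is a problem for each $n$ divisible by $5$, with
$\kappa_1,\kappa_2,\rho(L),\rho_2(L)$ independent of $n$, such that
$X^2T/n$ is unbounded over these $n$ and $T>n^3$.
Thus \eqref{eq:ca} holds with no constant independent of $n$ and $T$.
\end{theorem}
\begin{pf}
For (i), let $f_i(x)=\epsilon\sqrt{1+x^2}+c_ix$, with $c_i=2$ for a third
of the agents and $c_i=-1$ for the others. Then
$f(x)=\epsilon\sqrt{1+x^2}$ is minimized at $0$. Since
$f_i'\le c_i+\epsilon$ everywhere, Bernoulli's inequality gives
\begin{align*}
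3\bar u_k&\le(2+\epsilon)^\gamma-2(1-\epsilon)^\gamma\\
&\le(1+\gamma+\epsilon)-2(1-\epsilon)=-3\epsilon .
\end{align*}
By \eqref{eq:mean}, $\bar x_k\ge\epsilon\eta k$. The bound on $F_T$
follows from $f(x)-f^*\ge\epsilon x-\epsilon$. At least half of the
indices $k<T$ satisfy $k\ge T/3$. For these, $\bar x_k\ge1$ and so
$f'(\bar x_k)^2\ge\epsilon^2/2$, which gives the bound on $G^2$.
Part (ii) is proved in Appendix~\ref{app:cons}.
\end{pf}

\begin{remark}
Identical costs do not restore the theorem. Give every agent the cost
$\epsilon\sqrt{1+x^2}$, with additive gradient noise equal to $2$ with
probability $\frac13$ and to $-1$ otherwise. The same computation gives
$\E_k\bar u_k\le-\epsilon$, so again
$F_T\ge\epsilon^2\sqrt{nT}-\epsilon$.
\end{remark}

\begin{remark}
In \cite[Appendix~A]{ZB}, step~(b) uses $\E_k\bu_k=\bg_k$, and step~(m)
omits $\sigma_\gamma$ from the update of $\bar x_k$. Neither is valid in
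general for $\gamma<1$. The inequality of \cite[Lemma~1]{ZB} also fails,
since for $p=1$ it reads $|t|^{2\gamma}\le t^2$, which is false for
$0<|t|<1$.
\end{remark}

\subsection{Corrected Bounds}
In this subsection constants may also depend on $p$.

\begin{theorem}\label{thm:all}
Take the setting of Theorem~\ref{thm:main} with any
$\gamma\in[\frac12,1]$. The left sides of \eqref{eq:ca}, \eqref{eq:cb}
and \eqref{eq:cc} are, respectively,
\begin{gather*}
\cO\Big(\frac{(1+s^2)n}{T}\Big),\qquad
\cO\Big(\frac{1+s^2}{\sqrt{nT}}+\delta^2\Big),\\
\cO\big(1+s^2+\delta^2\sqrt{nT}\big).
\end{gather*}
If moreover $\|\nabla f_i(x)\|\le B$ for all $i$ and $x$, they are
\begin{gather*}
\cO\Big(\frac nT\Big),\qquad
\cO\Big(\frac1{\sqrt{nT}}+(1-\gamma)^2\Big),\\
\cO\big(1+(1-\gamma)^2\sqrt{nT}\big),
\end{gather*}
with constants that depend on $B$ but not on $\gamma$.
\end{theorem}
\begin{pf}
The first part follows from \eqref{eq:general} and H\"older's inequality
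$\|w\|_{1+\gamma}^2\le p^{1/3}\|w\|^2$.

For the second part, $|\sigma_\gamma(t)|\le1+|t|$ gives
$s\le\sqrt p+2B+\sigma$. For $t\ne0$, the mean value theorem in the
exponent gives some $\theta\in[\frac12,1]$ with
\[
|\sigma_\gamma(t)-t|=(1-\gamma)|t|^\theta\big|\ln|t|\big|
\le(1-\gamma)(1+t^2).
\]
Apply this to each coordinate of the unbiased estimate
$\nabla_i(x_{i,k},\xi_{i,k})$. It gives
$\|\E_ke_{i,k}\|\le(1-\gamma)(p+B^2+\sigma^2)$, so
$\delta=\cO(1-\gamma)$.
\end{pf}

Theorem~\ref{thm:false}(i) shows that both terms containing $(1-\gamma)^2$
are of the right order. If $\gamma$ may vary with the horizon, then
\eqref{eq:claim} holds on the class of costs with bounded gradients
exactly when $1-\gamma=\cO((nT)^{-1/4})$.

\section{Conclusion}\label{sec:con}
Under the parameter conditions of \cite{ZB}, the consensus error of
primal-dual SGD comes from passing the increments of the search directions
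through two contractions. Together with the descent inequality, this
proves the linear speedup theorem for $\gamma=1$. For fixed $\gamma<1$ the
theorem is false, and the same proof gives a version with the missing bias
term. These are worst-case results, and they do not contradict the
empirical gains reported in \cite{ZB}.

\appendices
\section{Proof of Theorem~\ref{thm:false}(ii)}\label{app:cons}

In this example the bias makes the average move by order $n$ per step.
Some local gradients then oscillate too strongly for \eqref{eq:ca} to hold.

\begin{pf}
Take the complete graph with weights $1/n$, so that $\bL=\bK$, and take
$\kappa_1=3$, $\kappa_2=1/22$. Put
\[
\psi(x)=\sqrt{1+|x|},\quad \varphi=\psi^{1/\gamma},\quad
h(x)=n\sin(x/n).
\]
All three functions are $1$-Lipschitz. Split the agents into five equal
groups, with $f_i(0)=0$ and with $f_i'$ equal to $2\varphi$, $-\varphi$,
$-\varphi$, $h$, $-h$, respectively. Then $f\equiv0$, $L_f=2$ and $R\le2$.

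Suppose that $X\le C\eta$ for all such $n$ and all $T>n^3$. Fix $n$ and
let $T\to\infty$. All $o(\cdot)$ terms below are uniform in $k$. The
numbers $b_k=\|\by_k\|/\sqrt n$, for $k<T$, satisfy
\begin{equation}\label{eq:b}
b_k\le C\sqrt n,\qquad \frac1T\sum_{k<T}b_k^\gamma\le X^\gamma=o(1).
\end{equation}
From $|\sigma_\gamma(t)-\sigma_\gamma(t')|\le2|t-t'|^\gamma$ and Jensen's
inequality,
\begin{equation}\label{eq:holder}
\frac1n\sum_{i=1}^n\big|u_{i,k}-\sigma_\gamma(f_i'(\bar x_k))\big|
\le4b_k^\gamma .
\end{equation}

(a) \emph{Motion of the average.} Let $c=(2-2^\gamma)/5\in(0,1)$.
By \eqref{eq:mean} and \eqref{eq:holder},
\begin{equation}\label{eq:drift}
\bar x_{k+1}-\bar x_k=\eta\big(c\psi(\bar x_k)+r_k\big),\qquad
|r_k|\le4b_k^\gamma .
\end{equation}
The $r_k$ are bounded, and $\psi\ge1$ is Lipschitz. Hence
$\psi=(1+o(1))\psi(\bar x_k)$ between $\bar x_k$ and $\bar x_{k+1}$. Let
\[
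\Psi(x)=\int_0^x\frac{dt}{\psi(t)}=2\sgn(x)(\psi(x)-1).
\]
The mean value theorem gives
\[
|\Psi(\bar x_{k+1})-\Psi(\bar x_k)-c\eta|\le\eta(|r_k|+o(1)).
\]
Summing and using \eqref{eq:b}, we get $\Psi(\bar x_k)=c\eta k+o(\eta T)$.
Since $\eta T\to\infty$, this gives $\psi(\bar x_k)=c\eta k/2+o(\eta T)$
for $T/2\le k<T$. For these $k$ and large $T$, \eqref{eq:drift} and
$\eta^2T=n$ yield
\begin{equation}\label{eq:phase}
\frac{\bar x_{k+1}-\bar x_k}{n}=\frac{c^2k}{2T}+o(1)
\in\Big[\frac{c^2}5,1\Big].
\end{equation}

(b) \emph{A lower bound on the oscillation.} Put
\[
q_k=\sigma_\gamma(h(\bar x_k)),\qquad
V=\frac1T\sum_{k=0}^{T-3}|q_{k+1}-q_k|,
\]
and $J=\lceil10\pi/c^2\rceil$. Consider $J$ consecutive steps in the second
half of the run. By \eqref{eq:phase}, $\bar x_k/n$ advances by at least
$2\pi$, in increments of at most $1$. It therefore comes within $\frac12$
of a maximizer and of a minimizer of the sine. As $\cos\frac12>\frac12$,
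the sequence $q_k$ varies by at least $2(n/2)^\gamma$ over these steps.
Summing over disjoint blocks gives $V\ge(n/2)^\gamma/J-o(1)$.

(c) \emph{An upper bound.} By \eqref{eq:cascade},
\begin{align*}
\eta\|\bK\Delta\bu_{k+1}\|&\le\|\bz_k\|+\|\bz_{k+1}\|\\
&\le\sqrt n\,(b_k+2b_{k+1}+b_{k+2}).
\end{align*}
Let $\bw$ equal $1$ on the fourth group, $-1$ on the fifth and $0$
elsewhere. Then $\bK\bw=\bw$ and $\|\bw\|\le\sqrt n$, and
\eqref{eq:holder} gives
$|\frac1n\bw^\top\bu_k-\frac25q_k|\le4b_k^\gamma$. Consequently
\[
\tfrac25V\le4X/\eta+8X^\gamma\le4C+o(1).
\]

Steps (b) and (c) give $(n/2)^\gamma\le10CJ$. Since $C$ and $J$ do not
depend on $n$, this is false for large $n$.
\end{pf}

\end{document}
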